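\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\bf\large On the Inverse Flow Matching Problem\\for Targets on Curves, Networks and Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\vspace{-10mm}\begin{abstract}
This paper asks when a transport plan can be recovered from its flow matching (FM) data. On the real line, the exponential moment assumption of Korotin and Pammer is replaced by a necessary and sufficient condition. In $\R^D$ with a Gaussian source, uniqueness is proved for every target on a simple arc or a Jordan curve, however irregular, and the finite networks of curves with this property are characterized. For a target with a continuous density on a closed connected smooth submanifold, uniqueness holds exactly when the submanifold has dimension at most one.
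\end{abstract}

\vspace{2mm}We ask for which distributions $p_0,p_1$ on $\R^D$ the inverse problem of flow matching (FM~\cite{liu}) has only one solution. Korotin and Pammer~\cite{kp} proved uniqueness when $D=1$ and both distributions have a finite exponential moment. We find the exact condition for $D=1$ (Theorem~\ref{th-line}). For arbitrary $D$ and a Gaussian source, we characterize the sets on which every target gives uniqueness (Theorem~\ref{th-stress}). We then show that the relevant dimension is that of the support of $p_1$: uniqueness holds on curves (Theorem~\ref{th-network}) and fails on smooth manifolds of dimension two or more (Theorem~\ref{th-manifold}).

In the \underline{\textbf{forward problem}}, one is given a plan $\pi$ from the set $\Pi(p_0,p_1)$ of distributions on $\R^D\times\R^D$ with marginals $p_0$ and $p_1$. With $(X_0,X_1)\sim\pi$ and $X_t=(1-t)X_0+tX_1$, one computes
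$$p_t^\pi=\text{Law}(X_t),\qquad v_t^\pi(z)=\mathbb{E}[X_1-X_0\,|\,X_t=z].$$
For $t\in(0,1]$ we can write $v_t^\pi(z)=\big(z-\mathbb{E}[X_0|X_t=z]\big)/t$. This formula defines the velocity $p_t^\pi$-almost everywhere as soon as $p_0$ has a first moment, so we impose no moment assumptions on $p_1$.

The \underline{\textbf{inverse problem}}, which is motivated by the distillation of FM models (see~\cite{kp}), is to recover $\pi$ from these data. Call $\pi,\pi'\in\Pi(p_0,p_1)$ \textit{indistinguishable} if $(p_t^\pi,v_t^\pi)=(p_t^{\pi'},v_t^{\pi'})$ for all $t\in(0,1]$. Call the pair $(p_0,p_1)$ \textit{identifiable} if this forces $\pi=\pi'$. We write $\widehat\nu(\xi)=\int e^{i\xi\cdot x}d\nu(x)$, denote points of $\R^D\times\R^D$ by $(x,y)$, and set $x_t=(1-t)x+ty$. In terms of $\mu=\pi-\pi'$, the data agree at a time $t\in(0,1]$ if and only if
\begin{equation}\label{eq-data}
\int e^{i\xi\cdot x_t}\,d\mu=0\quad\text{and}\quad\int x\,e^{i\xi\cdot x_t}\,d\mu=0\qquad\text{for all }\xi\in\R^D.
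\end{equation}
If $p_1$ also has a first moment, then $\int(y-x)e^{i\xi\cdot x_t}d\mu$ is continuous in $t$, so indistinguishable plans share $v_0$ as well.

Besides the one-dimensional theorem, \cite{kp} proves uniqueness within the class of Gaussian plans. The closest later work is by Zhang and Zheng~\cite{zz}. They show that for $D\ge2$ a plan whose density is bounded below on a ball of $\R^{2D}$ is never determined by its data, and that uniqueness holds if one marginal is concentrated on a countable set. They also decide which Gaussian plans with a nondegenerate marginal are determined among all plans. These results do not cover general one-dimensional distributions, or general non-atomic targets on lower-dimensional sets. We treat these two cases in turn.

For a distribution $p$ on $\R$, let $\rho$ be the density of its absolutely continuous part, and let
$$J(p)=\int_\R\frac{\log\rho(x)}{1+x^2}\,dx\in[-\infty,\infty).$$
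This is the integral in Krein's condition from the moment problem. As in Lin's treatment of that condition~\cite{lin}, we use Hardy spaces. We need two classical facts \cite[Chapter II]{garnett}, the first of which contains the theorem of F.~and M.~Riesz.
\begin{itemize}
\item[(H1)] If $\nu\ne0$ is a finite complex measure on $\R$ and $\widehat\nu$ vanishes on $[0,\infty)$ or on $(-\infty,0]$, then $d\nu=f\,dx$ with $\int\frac{\log|f|}{1+x^2}dx>-\infty$.
\item[(H2)] If $0\le\rho\in L^1(\R)$ and $\int\frac{\log\rho}{1+x^2}dx>-\infty$, then there is a complex function $f$ with $|f|=\rho$ a.e.\ and $\widehat f=0$ on $[0,\infty)$.
\end{itemize}

\begin{theorem}[On the Exact Condition for Uniqueness on the Line]\label{th-line}
Let $p_0,p_1$ be arbitrary distributions on $\R$. The map $\pi\mapsto\{p_t^\pi\}_{t\in[0,1]}$ is injective on $\Pi(p_0,p_1)$ if and only if
$$J(p_0)=-\infty\quad\text{or}\quad J(p_1)=-\infty.$$
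If $p_0$ has a first moment, this condition is also equivalent to the identifiability of $(p_0,p_1)$.
\end{theorem}

\begin{proof}
Let $\rho_0,\rho_1$ be the densities of the absolutely continuous parts of $p_0,p_1$. Two plans have the same $\{p_t\}$ exactly when their difference $\mu$ satisfies $\widehat\mu(\xi,\eta)=0$ whenever $\xi\eta\ge0$.

Suppose that this holds and $\mu\ne0$. Choose $\eta$ with $\widehat\mu(\cdot,\eta)\not\equiv0$, and put $\nu(A)=\int_{A\times\R}e^{i\eta y}d\mu$. Then $\nu\ne0$, $|\nu|\le2p_0$, and $\widehat\nu=\widehat\mu(\cdot,\eta)$ vanishes on $[0,\infty)$ or on $(-\infty,0]$. By (H1), $\nu$ has a density $f$ with a finite logarithmic integral. Since $|f|\le2\rho_0$ a.e., we get $J(p_0)>-\infty$. By symmetry, $J(p_1)>-\infty$.

Conversely, let both integrals be finite. Take $f_0,f_1$ from (H2) with $|f_j|=\rho_j$, and set $d\mu=\text{Re}\big(f_0(x)\overline{f_1(y)}\big)\,dx\,dy$. Then $|\mu|\le p_0\otimes p_1$ and
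$$2\widehat\mu(\xi,\eta)=\widehat f_0(\xi)\,\overline{\widehat f_1(-\eta)}+\overline{\widehat f_0(-\xi)}\,\widehat f_1(\eta).$$
The first term vanishes unless $\xi<0<\eta$, the second vanishes unless $\eta<0<\xi$, and neither vanishes identically. Hence $\mu\ne0$ and $\widehat\mu=0$ on $\{\xi\eta\ge0\}$. In particular, $\mu$ has zero marginals. Thus $p_0\otimes p_1+\varepsilon\mu$, $|\varepsilon|\le1$, are distinct plans with the same $\{p_t\}$. If $p_0$ has a first moment, then $\partial_\xi\widehat\mu$ is continuous, so it also vanishes on $\{\xi\eta\ge0\}$. This gives~\eqref{eq-data} for every $t$.
\end{proof}

\vspace{-1mm}The inequality $\log\rho\le\rho e^{\psi}-\psi$ shows that $J(p)=-\infty$ whenever $\int e^\psi dp<\infty$ for some $\psi\ge0$ with $\int\frac{\psi}{1+x^2}dx=\infty$. Taking $\psi=\lambda\max(x,0)$, we see that one exponentially light tail of one marginal suffices, whereas \cite{kp} requires all four tails to be light. It also suffices that $\rho_0$ or $\rho_1$ vanish on a set of positive Lebesgue measure. For $p_0=p_1\propto e^{-|x|^\alpha}$, uniqueness holds exactly when $\alpha\ge1$.

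\vspace{1mm}We now let $D$ be arbitrary. We use the following two conditions on the source.
\begin{itemize}
\item[(M)] All moments of $p_0$ are finite, and no other distribution has the same moments.
\item[(B)] $p_0\ge c\,\text{Leb}|_B$ for some open ball $B\subset\R^D$ and some $c>0$.
\end{itemize}
A finite exponential moment implies (M), and every nondegenerate Gaussian satisfies both conditions.

The obstruction to uniqueness can be expressed through the target alone. For $k\ge2$, a \textit{stress of order $k$} is a finite Borel measure $m$ on $\R^D$, with values in the real symmetric $k$-tensors, such that
\begin{equation}\label{eq-stress}
\int\langle\nabla^{k-1}u,dm\rangle:=\sum_{j_1,\dots,j_k}\int\partial_{j_1}\!\cdots\partial_{j_{k-1}}u_{j_k}\,dm_{j_1\dots j_k}=0
\end{equation}
for all $u\in C_c^\infty(\R^D;\R^D)$. Equivalently, $\widehat m(\eta)[\eta,\dots,\eta,\,\cdot\,]=0$ for all $\eta\in\R^D$, where brackets denote the evaluation of a tensor on vectors. For $k=2$ these are the divergence-free symmetric matrix measures of mechanics; see, e.g., \cite[Section 5]{pardon}. They already appear in FM: by \cite[Theorem 3]{zz}, the conditional velocity covariances of two indistinguishable plans, weighted by $p_t$, differ by such a measure. We use stresses of all orders at the endpoint $t=1$ and obtain implications in both directions.

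\begin{theorem}[On Stresses as the Obstruction to Uniqueness]\label{th-stress}
Let $p_0,p_1$ be distributions on $\R^D$.
\begin{itemize}
\item[\rm(a)] Assume {\rm(M)}. If two distinct plans in $\Pi(p_0,p_1)$ have the same $(p_t,v_t)$ along a sequence $t_n\to1$ in $(0,1)$, then there is a nonzero stress $m\ll p_1$.
\item[\rm(b)] Assume {\rm(B)} and that $p_0$ has a first moment. If there is a nonzero stress with $|m|\le Cp_1$, then infinitely many plans are indistinguishable from $p_0\otimes p_1$.
\end{itemize}
Consequently, under {\rm(M)} and {\rm(B)}, the pair $(p_0,p_1)$ is identifiable for every $p_1$ concentrated on a given Borel set $E$ if and only if no nonzero stress is concentrated on $E$.
\end{theorem}

\begin{proof}
(a) Let $\mu\ne0$ be the difference of the plans. For $k\ge0$ put
$$m_k(A)=\int_{\R^D\times A}x^{\otimes k}\,d\mu.$$
These are finite measures, $m_k\ll p_1$, and $m_0=0$. For $u\in C_c^\infty(\R^D;\R^D)$, the function $G(s)=\int x\cdot u(y+sx)\,d\mu$ is smooth, because $p_0$ has all moments. At $s_n=(1-t_n)/t_n$ we have $y+s_nx=x_{t_n}/t_n$, so $G(s_n)=0$ by~\eqref{eq-data}. Since $0\ne s_n\to0$, all derivatives of $G$ vanish at $0$. Therefore
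$$0=G^{(k-1)}(0)=\int\langle\nabla^{k-1}u,dm_k\rangle\qquad(k\ge1).$$
Thus $m_1=0$, and $m_k$ is a stress for each $k\ge2$. Suppose that all $m_k$ vanish. For a Borel set $A$, the signed measure $\nu_A=\mu(\,\cdot\times A)$ then has zero moments and satisfies $\nu_A\ge-p_0$. So $p_0+\nu_A$ is a distribution with the same moments as $p_0$, and (M) gives $\nu_A=0$. As $A$ is arbitrary, $\mu=0$, a contradiction.

(b) Let $k$ be the order of $m$. Take a real $g\in C_c^\infty(B)$, $g\not\equiv0$, and set $\mu(dx,dy)=\langle\nabla^kg(x),m(dy)\rangle\,dx$. Then $|\mu|\le C'p_0\otimes p_1$ and
$$\widehat\mu(\xi,\eta)=(-i)^k\,\widehat g(\xi)\,\widehat m(\eta)[\xi,\dots,\xi].$$
For some $\eta$ the last factor is a nonzero polynomial in $\xi$, and $\widehat g\ne0$ on an open set, so $\mu\ne0$. Since $\widehat m(\eta)[\eta,\dots,\eta,\cdot\,]=0$, both $\widehat\mu$ and $\nabla_\xi\widehat\mu$ vanish at all points $(s\eta,\eta)$, $s\in\R$. This gives~\eqref{eq-data} for $t\in(0,1]$. Taking $t=1$ and $t\to0$ shows that $\mu$ has zero marginals. The required plans are $p_0\otimes p_1+\varepsilon\mu$ with $|\varepsilon|\le1/C'$.

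The last assertion follows from (a), and from (b) with $p_1=|m|/|m|(\R^D)$.
\end{proof}

\vspace{-1mm}If $p_0$ has bounded support, then $|m_k|\le C_kp_1$ in the proof of (a). So for a bounded source satisfying (B), an individual pair $(p_0,p_1)$ is identifiable exactly when there is no nonzero stress with $|m|\le p_1$.

To apply the theorem, we need to know what happens when a stress is cut at finitely many points. Fix a stress $m$ of order $k$ and write
$$T_A(u)=\int_A\langle\nabla^{k-1}u,dm\rangle.$$
Call a smooth vector field \textit{flat} at $q$ if its derivatives of orders $0,\dots,k-2$ vanish at $q$. For a symmetric $k$-tensor $S$, the field
$$P_{S,q}(y)=\tfrac{1}{(k-1)!}\,S[y-q,\dots,y-q,\,\cdot\,]$$
is flat at $q$ and satisfies $\nabla^{k-1}P_{S,q}=S$.

\begin{lemma}[On Cutting a Stress]\label{lem-cut}
The stress $m$ has no atoms. Suppose that it is concentrated on $A\cup A'$, where $A,A'$ are closed and $A\cap A'$ is contained in a finite set $Q$. Then $T_A(u)=0$ for every $u\in C_c^\infty(\R^D;\R^D)$ that is flat at all points of $Q$. If $A\cap A'$ has at most one point, then $m(A)=0$.
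\end{lemma}

\begin{proof}
Let $\chi$ be smooth, supported in the unit ball, and equal to $1$ near $0$. Put $\chi_{q,\delta}(y)=\chi((y-q)/\delta)$. By scaling, the tensors $\nabla^{k-1}(\chi_{q,\delta}P_{S,q})$ are bounded uniformly in $\delta>0$. They converge pointwise to $S\mathbf 1_{\{q\}}$ as $\delta\to0$, and to $S$ as $\delta\to\infty$. The first limit and~\eqref{eq-stress} give $\langle S,m(\{q\})\rangle=0$ for all $S$, so $m$ has no atoms.

Suppose first that $u$ vanishes near $Q$. The compact set $A\cap\operatorname{supp}u$ is disjoint from $A'$, so some smooth $\varphi$ equals $1$ near this set and $0$ near $A'$. Then $\varphi u=u$ near $A$ and $\varphi u=0$ near $A'$. Applying~\eqref{eq-stress} to $\varphi u$ gives $T_A(u)=0$.

If $u$ is only flat on $Q$, put $u_\delta=\sum_{q\in Q}\chi_{q,\delta}\,u$. For small $\delta$, the field $u-u_\delta$ vanishes near $Q$. Within distance $\delta$ of $Q$ we have $\nabla^ju=O(\delta^{k-1-j})$ for $j\le k-1$, so $\nabla^{k-1}u_\delta=O(1)$ by the Leibniz rule. Since $m$ has no atoms,
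$$|T_A(u)|=|T_A(u_\delta)|\le C\,|m|\big(\{y:\operatorname{dist}(y,Q)\le\delta\}\big)\to0\qquad(\delta\to0).$$

Finally, if $A\cap A'\subset\{q\}$, then $T_A(\chi_{q,\delta}P_{S,q})=0$. Letting $\delta\to\infty$ gives $\langle S,m(A)\rangle=0$ for all $S$.
\end{proof}

\vspace{-1mm}A \textit{network} is a union of finitely many \textit{edges}. Each edge is a closed subset of $\R^D$ homeomorphic to $[0,1]$ or to $[0,\infty)$, and two edges may meet only at common endpoints. The endpoints are called \textit{vertices}. No regularity is assumed, so an edge may have infinite length or even positive volume. An edge that is a straight segment $[q,r]$ is a \textit{bar}. As in the statics of frameworks, which goes back to Maxwell~\cite{maxwell}, a \textit{self-stress} is a family of real numbers $\omega_e$, indexed by the bars, such that
\begin{equation}\label{eq-self}
\sum_{\text{bars }e=[q,r]\text{ at }q}\omega_e\,(r-q)=0\qquad\text{for every vertex }q.
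\end{equation}

\begin{theorem}[On Uniqueness for Targets on Curves and Networks]\label{th-network}
Let $E\subset\R^D$ be a network, and let $p_0$ satisfy {\rm(M)}.
\begin{itemize}
\item[\rm(a)] If~\eqref{eq-self} has only the zero solution, then $(p_0,p_1)$ is identifiable for every $p_1$ concentrated on $E$. The data along any one sequence $t_n\to1$ in $(0,1)$ already determine the plan. In particular, this holds if $E$ is a simple arc, a Jordan curve, or a closed set homeomorphic to $[0,\infty)$ or $\R$.
\item[\rm(b)] If~\eqref{eq-self} has a solution $\omega\ne0$, $p_0$ satisfies {\rm(B)}, and $p_1$ dominates a positive multiple of length on the bars with $\omega_e\ne0$, then $(p_0,p_1)$ is not identifiable.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{th-stress}(a), it suffices to show that any stress $m$ concentrated on $E$, of any order $k\ge2$, is zero. Let $A$ be a closed subarc of an edge. The other edges and the closures of the remaining parts of this edge form a closed set $A'$ that meets $A$ only at endpoints of $A$. So Lemma~\ref{lem-cut} applies, with $Q$ the set of these endpoints. When $A$ is compact, the field $u$ in the lemma need not have compact support.

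\textit{Step 1: unbounded edges.} A closed tail $A$ of an unbounded edge has a single endpoint, so $m(A)=0$. This holds for all tails, and hence $m$ vanishes on the edge.

\textit{Step 2: test fields.} For real affine functions $a,b$ on $\R^D$, define
$$w_{a,b}=a^{k-2}\,(a\nabla b-b\nabla a).$$
This field is flat at every common zero of $a$ and $b$. The expression
$$x\cdot w_{a,b}(y+sx)=a(y+sx)^{k-2}\;x\cdot\big(a(y)\nabla b-b(y)\nabla a\big)$$
has degree at most $k-2$ in $s$, so $\langle\nabla^{k-1}w_{a,b},x^{\otimes k}\rangle=0$. The tensors $x^{\otimes k}$ span the symmetric tensors. Therefore
\begin{equation}\label{eq-kill}
T_A(w_{a,b})=0\qquad\text{for every compact }A.
\end{equation}

We claim that the linear span $\mathcal W$ of the fields $w_{a,b}$ contains all polynomial fields of degree at most $k-2$. The powers $a^{k-1}$ span the polynomials of degree at most $k-1$. So for every such polynomial $F$ and every affine $b$,
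$$F\nabla b-\tfrac{1}{k-1}\,b\nabla F\in\mathcal W.$$
Taking $b=1$ shows that $\nabla F\in\mathcal W$. If $\deg F\le k-2$, we may therefore add $\frac1{k-1}\nabla(bF)\in\mathcal W$ to the displayed field. This gives $\frac{k}{k-1}F\nabla b\in\mathcal W$ and proves the claim.

\textit{Step 3: a quantity conserved along an edge.} Let $e$ be a compact edge with endpoints $q,r$. For a smooth field $u$ put
$$\Lambda_{e,q}(u)=T_e(\varphi u),$$
where $\varphi$ is smooth, equals $1$ near $q$, and equals $0$ near $r$. By Lemma~\ref{lem-cut}, this number does not depend on $\varphi$, and it vanishes if $u$ is flat at $q$. For $z\in e\setminus\{q\}$, let $A_z$ be the subarc from $q$ to $z$. Then
\begin{equation}\label{eq-cons}
T_{A_z}(u)=\Lambda_{e,q}(u)\qquad\text{whenever }u\text{ is flat at }z.
\end{equation}
Indeed, choose $\varphi$ to vanish near the whole subarc from $z$ to $r$. Then $T_e(\varphi u)=T_{A_z}(\varphi u)$, and $u-\varphi u$ is flat at both ends of $A_z$.

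Set $L_{e,q}(a,b)=\Lambda_{e,q}(w_{a,b})$. This is a polynomial in the coefficients of $a$, and it is linear in $b$. It has three properties:
\begin{itemize}
\item[(i)] $L_{e,r}=-L_{e,q}$.
\item[(ii)] If $z\in e$ and $a(z)=0$, then $L_{e,q}(a,b)=b(z)\,L_{e,q}(a,1)$ for all $b$.
\item[(iii)] If $L_{e,q}\equiv0$, then $m$ vanishes on $e$.
\end{itemize}
For (i), use the cutoffs $\varphi$ and $1-\varphi$ to get $\Lambda_{e,q}+\Lambda_{e,r}=T_e$, and apply~\eqref{eq-kill}. For (ii), note that $w_{a,b-b(z)}$ is flat at $z$. So $\Lambda_{e,q}$ vanishes on it: directly if $z=q$, and by~\eqref{eq-cons} and~\eqref{eq-kill} otherwise. For (iii), every smooth field is the sum of its Taylor polynomial of degree $k-2$ at $q$, which lies in $\mathcal W$, and a field flat at $q$. Hence $\Lambda_{e,q}\equiv0$. Taking $u=P_{S,z}$ in~\eqref{eq-cons} gives $m(A_z)=0$ for all $z$, so $m$ vanishes on $e$.

\textit{Step 4: compact edges that are not bars.} Such an edge $e$ contains a point $z$ off the line through its endpoints $q,r$. The inequalities $a(q)>0$, $a(r)>0$, $a(z)<0$ define a nonempty open set of affine functions. Each of them has two distinct zeros $z_1,z_2$ on $e$. By (ii),
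$$\big(b(z_1)-b(z_2)\big)L_{e,q}(a,1)=0\qquad\text{for all }b.$$
Thus $L_{e,q}(a,1)=0$, and (ii) gives $L_{e,q}(a,\cdot)=0$. A polynomial vanishing on an open set is zero, so $L_{e,q}\equiv0$. By (iii), $m$ vanishes on $e$.

\textit{Step 5: bars.} Let $e=[q,r]$. If $a(q)<0<a(r)$, then $a$ vanishes at the point $\frac{a(r)q-a(q)r}{a(r)-a(q)}$ of $e$, and (ii) yields
$$\big(a(r)-a(q)\big)L_{e,q}(a,b)=L_{e,q}(a,1)\big(a(r)b(q)-a(q)b(r)\big).$$
This is a polynomial identity, so it holds for every $a$. Now fix an $a$ whose values at the vertices are distinct and nonzero, and put
$$\omega_e=\frac{L_{e,q}(a,1)}{a(r)-a(q)},\quad\text{so that}\quad L_{e,q}(a,b)=\omega_e\big(a(r)b(q)-a(q)b(r)\big).$$
By (i), $\omega_e$ does not depend on the order of the endpoints.

Fix a vertex $q$. Choose $\varphi\in C_c^\infty$ that equals $1$ near $q$, with support containing no other vertex and meeting only edges that end at $q$. Apply~\eqref{eq-stress} to $\varphi w_{a,b}$ with $b(y)=\xi\cdot(y-q)$. Since $m$ has no atoms and is concentrated on the bars,
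$$0=\sum_{\text{bars }e\text{ at }q}L_{e,q}(a,b)=-a(q)\;\xi\cdot\!\!\sum_{\text{bars }e=[q,r]\text{ at }q}\!\!\omega_e\,(r-q).$$
As $\xi$ is arbitrary and $a(q)\ne0$, the family $\omega$ solves~\eqref{eq-self}, so $\omega=0$. Hence $L_{e,q}(a,\cdot)=0$ for every bar and for a dense set of $a$, and thus for all $a$. By (iii), $m=0$.

An arc or a closed copy of $[0,\infty)$ is one edge, and a closed copy of $\R$ consists of two unbounded edges. A Jordan curve consists of two different edges with the same endpoints. Each of these networks has at most one bar, so~\eqref{eq-self} has only the zero solution.

(b) Let $\ell_e$ be the length measure on the bar $e=[q,r]$, and put
$$m=\sum_{e=[q,r]}\omega_e\,\frac{(r-q)\otimes(r-q)}{\|r-q\|}\,\ell_e .$$
Then $\int\langle\nabla u,dm\rangle=\sum_e\omega_e\,(r-q)\cdot\big(u(r)-u(q)\big)=0$ by~\eqref{eq-self}. So $m$ is a nonzero stress of order $2$ with $|m|\le Cp_1$, and Theorem~\ref{th-stress}(b) applies.
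\end{proof}

\vspace{-1mm}For example, let $p_0=\mathcal N(0,I_2)$. Every target on the boundary of a square is identifiable. Now add both diagonals, with the center as a fifth vertex. The solutions of~\eqref{eq-self} are the multiples of the family that equals $1$ on the sides and $-2$ on the half-diagonals. So the uniform target on this network is not identifiable. If any one of the eight edges is bent, however slightly, every target on the new network is identifiable.

Condition (M) cannot be weakened to the finiteness of all moments, by Theorem~\ref{th-line} with $p_0=p_1\propto e^{-\sqrt{|x|}}$. The velocity cannot be omitted from the data either. Indeed, let $p_0=\mathcal N(0,I_2)$, let $p_1$ be uniform on a circle with unit tangent $\tau$, and put $\mu=\nabla g(x)\cdot\tau(y)\,dx\,p_1(dy)$ with $0\not\equiv g\in C_c^\infty$. Then $\widehat\mu(\xi,\eta)$ is a constant multiple of $\widehat g(\xi)\oint e^{i\eta\cdot y}\,\xi\cdot dy$, which vanishes when $\xi$ and $\eta$ are collinear. So for small $\varepsilon$ the plans $p_0\otimes p_1+\varepsilon\mu$ share all $p_t$.

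Lemma~\ref{lem-cut} also gives uniqueness, under (M), for every target on a closed totally disconnected set $E$. A stress on $E$ has $m(A)=0$ for each compact relatively open $A\subset E$. Every relatively open subset of $E$ is an increasing countable union of such sets, so $m=0$. This covers absolutely continuous targets on Cantor sets of positive volume.

\vspace{1mm}It remains to consider targets on manifolds of dimension $d\ge2$. The construction in~\cite{zz} needs a density on an open subset of $\R^{2D}$, so it applies only when $d=D$. We use an operator with variable coefficients adapted to the manifold. Its construction from minors and adjoints is in the spirit of Gromov's algebraic treatment of underdetermined systems \cite[Section 2.3.8]{gromov}.

\begin{theorem}[On Non-Uniqueness for Targets on Manifolds]\label{th-manifold}
Let $2\le d\le D$, and let $\Phi:U\to\R^D$ be a $C^\infty$ embedding of an open ball $U\subset\R^d$. Suppose that $p_0$ has a first moment and satisfies {\rm(B)}, and that $p_1\ge c\,\Phi_\#(\mathrm{Leb}|_U)$ for some $c>0$. Then for every $n\ge1$ there is a compactly supported signed measure $\mu\ne0$ such that $p_0\otimes p_1+\varepsilon\mu$, $|\varepsilon|\le1$, are indistinguishable plans in $\Pi(p_0,p_1)$, and
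\begin{equation}\label{eq-high}
\int F(x,y)\,e^{i\xi\cdot x_t}\,d\mu=0
\end{equation}
for all $t\in[0,1]$, all $\xi\in\R^D$ and all polynomials $F$ of degree at most $n$.
\end{theorem}

\begin{proof}
For $z\in U$ and $\xi\in\R^D$, put
$$h(z)=\xi\cdot\Phi(z),\qquad V=(\partial_1h)\,\partial_2-(\partial_2h)\,\partial_1.$$
The vector field $V$ on $U$ is divergence-free, depends linearly on $\xi$, and satisfies $Vh=0$. Let $f_1,\dots,f_N$ be the monomials $\Phi^\beta$, $|\beta|\le n$. Consider the $N\times(N+1)$ matrix $(V^lf_j)$, where $1\le j\le N$ and $0\le l\le N$. Its entries lie in the ring $C^\infty(U)[\xi]$ of polynomials in $\xi$ with smooth coefficients.

Let $\kappa$ be the largest size of a minor that is not identically zero. One entry equals $1$, so $1\le\kappa\le N$. Add one more column to such a minor. Let $c_l$ be the signed maximal minors of the resulting $\kappa\times(\kappa+1)$ matrix, indexed by the omitted column, and put $c_l=0$ for the other columns. The $c_l\in C^\infty(U)[\xi]$ are not all zero, and
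$$\sum_{l=0}^Nc_l\,V^lf_j=0\qquad(j=1,\dots,N).$$
Indeed, up to sign, each sum is a minor of size $\kappa+1$ or a determinant with a repeated row. For $\psi\in C_c^\infty(U)$ define
$$R(z,\xi)=\sum_{l=0}^N(-V)^l(c_l\psi)=:\sum_\alpha R_\alpha(z)\,\xi^\alpha,$$
a finite sum with $R_\alpha\in C_c^\infty(U)$. Integration by parts and $Vh=0$ give, for all $s\in\R$, $\xi$ and $j$,
\begin{equation}\label{eq-parts}
\int_UR\,f_j\,e^{ish}\,dz=\int_U\psi\,e^{ish}\sum_lc_lV^lf_j\,dz=0.
\end{equation}

We can choose $\psi$ so that $R\not\equiv0$. Let $\lambda$ be the largest index with $c_\lambda\not\equiv0$, and pick $z^*$ such that the polynomial $c_\lambda(z^*,\cdot)$ is nonzero. Take $\psi=(z_2-z_2^*)^\lambda$ near $z^*$. Then
$$R(z^*,\xi)=(-1)^\lambda\,\lambda!\;c_\lambda(z^*,\xi)\,\big(\xi\cdot\partial_1\Phi(z^*)\big)^\lambda,$$
which is a nonzero polynomial because $\partial_1\Phi(z^*)\ne0$.

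Take $0\not\equiv g\in C_c^\infty(B)$. Let $\widetilde\mu$ be the image, under $(x,z)\mapsto(x,\Phi(z))$, of the complex measure with density $\sum_\alpha R_\alpha(z)\,(i\partial)^\alpha g(x)$. The Fourier transform of this density in $x$ is $\widehat g(\xi)R(z,\xi)\not\equiv0$, and $\Phi$ is injective, so $\widetilde\mu\ne0$. Also, $\widetilde\mu$ has compact support and $|\widetilde\mu|\le Cp_0\otimes p_1$. By~\eqref{eq-parts},
$$\int y^\beta e^{i\xi\cdot(x+sy)}\,d\widetilde\mu=0\qquad(|\beta|\le n,\ s\in\R,\ \xi\in\R^D).$$
Hence for $t<1$ the image of $y^\beta\widetilde\mu$ under $(x,y)\mapsto x_t$ is zero. Substituting $x=(x_t-ty)/(1-t)$, we can write $F(x,y)=\sum_{|\beta|\le n}F_\beta(x_t)\,y^\beta$ with polynomials $F_\beta$. So the image of $F\widetilde\mu$ is zero too. By continuity of its Fourier transform in $t$, this also holds for $t=1$.

Taking $F$ real, we see that the real and imaginary parts of $\widetilde\mu$ have the same property. One of them is nonzero; divide it by $C$ and call the result $\mu$. Then $|\mu|\le p_0\otimes p_1$ and~\eqref{eq-high} holds. In particular, $\mu$ has zero marginals and satisfies~\eqref{eq-data} for every $t$.
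\end{proof}

\vspace{-1mm}By~\eqref{eq-high}, adding conditional moments of $X_1-X_0$ given $X_t$, up to any fixed order, to the data does not restore uniqueness. Theorems~\ref{th-network} and~\ref{th-manifold} together give the exact threshold.

\begin{corollary}[On the Critical Dimension of the Target]
Let $p_0$ be a nondegenerate Gaussian on $\R^D$, or any distribution satisfying {\rm(M)} and {\rm(B)}. Let $\mathcal M$ be a connected embedded $C^\infty$ submanifold of dimension $d$, with or without boundary, that is closed as a subset of $\R^D$. Let $p_1$ have a continuous density with respect to the volume of $\mathcal M$. Then $(p_0,p_1)$ is identifiable if and only if $d\le1$.
\end{corollary}

\begin{proof}
If $d=0$, there is only one plan. If $d=1$, then $\mathcal M$ is homeomorphic to $[0,1]$, $[0,\infty)$, $\R$ or a circle, and Theorem~\ref{th-network}(a) applies. If $d\ge2$, the density is bounded below by a positive constant on some small coordinate ball, and Theorem~\ref{th-manifold} applies.
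\end{proof}

\vspace{1mm}
\noindent\textbf{Conclusion.} On the line, two logarithmic integrals decide uniqueness for every pair of distributions. In higher dimensions with a Gaussian source, the obstruction is a stress carried by the target, and this obstruction is absent on curves but present on smooth surfaces. For an individual irregular target and an unbounded source, Theorem~\ref{th-stress} leaves a gap between the conditions $m\ll p_1$ and $|m|\le Cp_1$, which we have not closed. We also do not know the exact criterion for heavy-tailed sources when $D\ge2$.

\end{document}
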